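\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{geometry}

\title{The Monge problem for the distance cost on a Hilbert space\\ endowed with two Gaussian measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\R{\mathbb{R}}
\def\O{\mathcal{O}}
\newcommand{\ee}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newenvironment{proof}[1][Proof]{\par\vskip 2mm\noindent{\bf #1.} }{\hfill$\square$\par\vskip 2mm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\maketitle

\begin{abstract}
We determine all pairs of Gaussian measures $(\gamma_0,\gamma_1)$ on a separable Hilbert space, with $\gamma_0$ nondegenerate, such that the Monge problem for the distance cost is solvable for all marginals $\rho_0\ll\gamma_0$ and $\rho_1\ll\gamma_1$ with finite first moments. Solvability fails exactly when $\gamma_1$ is equivalent to $\gamma_0$ with one new independent Gaussian direction added. For every other mutually singular pair, the optimal coupling is even unique.
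\end{abstract}

\section{Introduction}

Let $(X,\|.\|)$ be a nonzero separable Hilbert space, and let $\rho_0,\rho_1$ be Borel probability measures on $X$ with finite first moments. We study the \emph{Monge problem}
\begin{equation}\label{Monge}
\inf_{T_\#\rho_0=\rho_1}\int_X\|x-T(x)\|\,d\rho_0(x),
\end{equation}
where $T:X\to X$ is Borel. Given two Gaussian measures $\gamma_0,\gamma_1$ on $X$, we call the pair $(\rho_0,\rho_1)$ \emph{admissible} if $\rho_0\ll\gamma_0$ and $\rho_1\ll\gamma_1$. We write $H(\gamma)$ for the Cameron--Martin space of $\gamma$ and $\sim$ for equivalence of measures. For $w\in X$, $N(0,w\otimes w)$ is the law of $\xi w$, where $\xi$ is a standard normal variable. An \emph{optimal coupling} is a solution of the relaxed problem (\ref{MK}) below.

\begin{theorem}\label{Main}
Let $\gamma_0$ be a nondegenerate Gaussian measure on $X$ and let $\gamma_1$ be any Gaussian measure on $X$. Exactly one of the following three situations occurs.
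\begin{enumerate}
\item[(a)] $\gamma_1\sim\gamma_0$. Then (\ref{Monge}) has a solution for every admissible pair, and some admissible pairs have infinitely many optimal couplings.
\item[(b)] $\gamma_1\sim\gamma_0*N(0,w\otimes w)$ for some $w\in X\setminus H(\gamma_0)$. Then there is an admissible pair for which (\ref{Monge}) has no solution.
\item[(c)] Neither equivalence holds. Then every admissible pair has exactly one optimal coupling. It is induced by a map, which is the $\rho_0$-a.e.\ unique solution of (\ref{Monge}).
\end{enumerate}
\end{theorem}

For the costs $\|x-y\|^p$ with $p>1$, a source which is absolutely continuous with respect to a nondegenerate Gaussian measure can be mapped optimally onto any target with finite $p$-th moment \cite[Section 6.2]{AGS}. For $p=1$, Nolot \cite{N1} adapted the method of Champion and De Pascale \cite{CDP} to solve (\ref{Monge}) when both marginals have finite entropy with respect to one Gaussian measure. He assumes that its covariance eigenvalues satisfy $c_{i+1}\le c_i/i^{a}$ with $a>5/2$, so that Ti\v{s}er's differentiation theorem \cite{Tiser} applies, and he asks whether the assumption on the target can be removed. On Wiener space, Cavalletti \cite{Cav} treated the Cameron--Martin norm by the method of \cite{BC}, and \cite{N2} considers a Sobolev type norm in the same way. These three works all require both marginals to be absolutely continuous with respect to the \emph{same} Gaussian measure.

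Part (a) contains the existence theorem of \cite{N1}, with no condition on the eigenvalues or the entropies. Its proof follows the lines of \cite{Cav,CDP}. Our main contribution concerns mutually singular reference measures, that is, parts (b) and (c). The uniqueness in (c) contrasts with the case of absolutely continuous marginals on $\R^d$, where mass can often be rearranged along the transport rays at no cost.

\begin{corollary}\label{Cor}
\begin{enumerate}
\item[(i)] If $\gamma_0$ and $\gamma_1$ are both nondegenerate, then for every admissible pair there is an optimal map from $\rho_0$ to $\rho_1$ or from $\rho_1$ to $\rho_0$.
\item[(ii)] On $X=L^2([0,1];\R^d)$, let $\gamma_0$ be the law of the Brownian bridge and $\gamma_1$ the Wiener measure. If $d=1$, some admissible pair has no optimal map. If $d\ge2$, every admissible pair has a unique optimal coupling, and it is induced by a map.
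\end{enumerate}
\end{corollary}

A statement like (i) was proved by Yun and Zemel \cite{YZ} for the quadratic cost, when the marginals themselves are (possibly degenerate) Gaussian measures.

\vskip 2mm
As usual we pass through the Monge--Kantorovich problem
\begin{equation}\label{MK}
\min_{\Pi\in C(\rho_0,\rho_1)}\int_{X\times X}\|x-y\|\,d\Pi(x,y),
\end{equation}
where $C(\rho_0,\rho_1)$ is the set of couplings. Its solutions form a nonempty, convex and weakly compact set $\O_1(\rho_0,\rho_1)$. If $\rho_0$ has no atoms, (\ref{Monge}) and (\ref{MK}) have the same value \cite{Pra}. The solutions of (\ref{Monge}) are then exactly the maps which induce an element of $\O_1(\rho_0,\rho_1)$. We write $\Pi=\int\delta_x\otimes\Pi_x\,d\rho_0(x)$ for the disintegration of a coupling. Thus $\Pi$ is induced by a map if and only if $\rho_0$-almost every $\Pi_x$ is a Dirac mass.

The first step towards (c) is that mass can split only along the Cameron--Martin space \emph{of the target}. This requires neither a Hilbert norm nor a Gaussian source. A \emph{Lipschitz hypersurface} is a set $\{z+g(z)e:z\in Z\}$, where $Z$ is a closed hyperplane, $e\notin Z$, and $g:Z\to\R$ is Lipschitz.

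\begin{theorem}\label{Split}
Let $X$ be a separable Banach space with strictly convex norm, and let $\gamma$ be a Gaussian measure on $X$ with Cameron--Martin space $H$. Let $\rho_0,\rho_1$ have finite first moments. Assume that $\rho_0$ vanishes on Lipschitz hypersurfaces and that $\rho_1\ll\gamma$. If $\Pi\in\O_1(\rho_0,\rho_1)$, then for $\rho_0$-a.e.\ $x$,
$$\Pi_x\text{ is a Dirac mass}\qquad\text{or}\qquad\Pi_x(x+H)=1.$$
In particular, if there is a Borel set $V$ with $V+H=V$, $\gamma(V)=1$ and $\rho_0(V)=0$, then the optimal coupling is unique and is induced by a map.
\end{theorem}

The second step is a variant of the Feldman--H\'ajek theorem. If some mass moves along $H(\gamma_1)$, then $\gamma_1$ is equivalent to $\gamma_0$ with a finite number $k$ of directions added. The values $k=0$ and $k=1$ give (a) and (b). The third step shows that $k\ge2$ is incompatible with optimality. For this we perturb the norm so that the cost becomes invariant under rotations in two of the added directions.

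Section 2 constructs optimal couplings with good interpolations. Section 3 collects the facts we need on potentials and transport rays. Section 4 proves Theorem \ref{Split} and the existence statement in (a). Section 5 contains the second and third steps. Theorem \ref{Main} is proved in Section 6, which ends with some comments.

\section{Interpolation between bounded Gaussian densities}

From here until Proposition \ref{Codim2}, $X$ is any separable Banach space with strictly convex norm.

We use the following standard facts on a Gaussian measure $\gamma$; see \cite[Chapters 2, 3 and 6]{Bog}. The function
$$|h|_H:=\sup\{f(h):f\in X^*,\ \Var_\gamma f\le1\}$$
is lower semicontinuous on $X$. The set $H=H(\gamma)$ where it is finite is a Hilbert space, continuously embedded in $X$. It is dense in $X$ exactly when $\gamma$ is nondegenerate. There is a linear map $R:X^*\to H$ with dense range such that $f(h)=\langle Rf,h\rangle_H$ and $\Var_\gamma f=|Rf|_H^2$. We choose $f_i\in X^*$ such that the vectors $e_i=Rf_i$ form an orthonormal basis of $H$, and we put
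$$P_nx:=\sum_{i\le n}f_i(x)e_i .$$
If $\gamma$ is centered, the $f_i$ are independent standard normal variables, and $P_nx\to x$ almost everywhere and in $L^1(\gamma;X)$.

Translating $\gamma$ by an element of $H$ gives an equivalent measure, and equivalent Gaussian measures have the same Cameron--Martin space. For a finite dimensional subspace $N\subset H$, let $\gamma_N$ be the standard Gaussian measure of $(N,|.|_H)$. Then
\begin{equation}\label{Factor}
\gamma=\gamma'*\gamma_N\quad\text{for some Gaussian measure }\gamma'.
\end{equation}
Hence a Borel set is $\gamma$-negligible if, for some $h\in H\setminus\{0\}$, it meets every line parallel to $h$ at most once. A Lipschitz hypersurface has this property for all $h$ near $e$. So nondegenerate Gaussian measures vanish on Lipschitz hypersurfaces.

Put $I_t(x,y):=(1-t)x+ty$. The next lemma is the classical Jacobian computation behind displacement convexity \cite{McC}, \cite[Sections 6.2 and 9.3]{AGS}. We give the proof because we need to keep the Gaussian factor.

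\begin{lemma}\label{Finite}
Let $\gamma_n$ be the standard Gaussian measure on $(\R^n,|.|)$. Let $c\ge0$ be smooth, with $\kappa^{-1}\Id\le D^2c\le\kappa\Id$ for some $\kappa\geq1$. Let $\mu,\nu\le M\gamma_n$ be probability measures and let $\Pi\in C(\mu,\nu)$ be optimal for the cost $c(x-y)$. Then for $t\in(0,1)$ and every Borel function $g\ge0$,
$$\int g(I_t(x,y))\,e^{t(1-t)|x-y|^2/2}\,d\Pi(x,y)\le M\int g\,d\gamma_n .$$
\end{lemma}

\begin{proof}
By Kantorovich duality \cite[Theorem 5.10]{Vil}, there is a function $\varphi(x)=\inf_y\{c(x-y)-\chi(y)\}$ such that, for $\Pi$-a.e.\ $(x,y)$, $\varphi(x)$ is finite and $c(\cdot-y)-\varphi$ is minimal at $x$. The function $\varphi-\kappa|.|^2/2$ is concave. By Alexandrov's theorem \cite[Theorem 14.25]{Vil}, at $\mu$-a.e.\ point $\varphi$ has a second order expansion and $\nabla\varphi$ is differentiable relative to its domain. So $\Pi$ is induced by $T(x)=x-(\nabla c)^{-1}(\nabla\varphi(x))$, and
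$$DT(x)=D^2c(x-Tx)^{-1}\big(D^2c(x-Tx)-D^2\varphi(x)\big).$$
The first factor is positive definite, and the second is positive semidefinite by minimality. Hence $DT$ has real nonnegative eigenvalues, and $T_t:=(1-t)\Id+tT$ satisfies $\det DT_t\ge(\det DT)^t$.

Exchanging the roles of $\mu$ and $\nu$ shows that $T$ is essentially injective. Let $F_0,F_1$ be the Lebesgue densities of $\mu,\nu$. Choose a Borel set $\Omega\subset\{F_0>0\}$ of full $\mu$-measure on which all the above holds and $T$ is injective.

The map $T_t$ is also injective on $\Omega$. Indeed, suppose that $T_tx=T_tx'$, and put $z=x-Tx$, $z'=x'-Tx'$. Minimality gives
$$c(z)+c(z')\le c(x'-Tx)+c(x-Tx')=c((1-t)z+tz')+c(tz+(1-t)z').$$
Strict convexity yields $z=z'$, hence $x=x'$.

The area formula for injective approximately differentiable maps \cite[3.1.8 and 3.2.5]{Fed} gives $F_0=(F_1\circ T)\det DT$ a.e.\ on $\Omega$. If $p$ is the density of $\gamma_n$, it follows that
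$$F_0(x)\le(Mp(x))^{1-t}\big(Mp(Tx)\det DT(x)\big)^t\le M\,p(T_tx)\,e^{-t(1-t)|x-Tx|^2/2}\det DT_t(x).$$
Multiply by $g(T_tx)e^{t(1-t)|x-Tx|^2/2}$, integrate over $\Omega$, and apply the area formula to $T_t$.
\end{proof}

Density bounds like (\ref{Dens}) below appear in \cite{Cav} for the Cameron--Martin cost, and in \cite[Theorem 2.4]{AGSS} for log-concave measures and the costs $\|x-y\|^p$, $p>1$. For singular reference measures the important conclusion is (\ref{InH}).

\begin{proposition}\label{Good}
Let $\gamma$ be a Gaussian measure on $X$ and let $\mu,\nu\le M\gamma$ be probability measures. There is $\Pi\in\O_1(\mu,\nu)$ such that
\begin{align}
&(I_t)_\#\Pi\le M\gamma\qquad\text{for all }t\in(0,1),\label{Dens}\\
&y-x\in H\qquad\text{for }\Pi\text{-a.e. }(x,y).\label{InH}
\end{align}
\end{proposition}

\begin{proof}
We may assume that $\gamma$ is centered and $H\ne\{0\}$. Let $H_n$ be the range of $P_n$; if $H$ is finite dimensional, $H_n=H$ for large $n$. Then $\gamma_n:=(P_n)_\#\gamma$ is the standard Gaussian measure of $(H_n,|.|_H)$. The measures $\mu_n:=(P_n)_\#\mu$ and $\nu_n:=(P_n)_\#\nu$ are bounded by $M\gamma_n$.

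Mollifying $\|.\|$ on $H_n$, we get a smooth convex function $k_n\ge0$ with bounded Hessian and $|k_n-\|.\||\le1/n$. Let $\Pi_n\in C(\mu_n,\nu_n)$ be optimal for $c_n:=k_n+n^{-2}|.|_H^2$. For any $\Sigma\in C(\mu,\nu)$ we have $\int|P_nx-P_ny|_H^2\,d\Sigma\le4Mn$. Comparing $\Pi_n$ with $(P_n\times P_n)_\#\Sigma$, we obtain
$$\int\|x-y\|\,d\Pi_n\le\int\|x-y\|\,d\Sigma+2M\int\|x-P_nx\|\,d\gamma+\frac{2+4M}{n}.$$
Since $\mu_n\to\mu$ and $\nu_n\to\nu$ weakly, a subsequence of $(\Pi_n)$ converges weakly to a coupling $\Pi\in C(\mu,\nu)$. It is optimal by the last inequality. Lemma \ref{Finite} gives
$$(I_t)_\#\Pi_n\le M\gamma_n,\qquad\int e^{|x-y|_H^2/8}\,d\Pi_n\le M.$$
The first inequality passes to the limit because $\gamma_n\to\gamma$ weakly. The second does so because $|.|_H$ is lower semicontinuous.
\end{proof}

\section{Facts from optimal transportation theory}

By the Kantorovich--Rubinstein theorem \cite[Chapter 5]{Vil}, there is a $1$-Lipschitz function $u:X\to\R$ such that all elements of $\O_1(\rho_0,\rho_1)$ are concentrated on the closed set
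$$\Gamma:=\{(x,y):u(x)-u(y)=\|x-y\|\}.$$
Write $\Gamma(x):=\{y:(x,y)\in\Gamma\}$. The following properties are immediate from the Lipschitz bound.
\begin{enumerate}
\item[(P1)] Let $\mu,\nu$ have finite first moments. If some coupling of $\mu$ and $\nu$ is concentrated on $\Gamma$, then $\O_1(\mu,\nu)$ consists exactly of the couplings concentrated on $\Gamma$.
\item[(P2)] If $y\in\Gamma(x)$, then $\Gamma(x)$ contains both $\Gamma(y)$ and the segment $[x,y]$.
\end{enumerate}
Let $B$ be the set of points $x$ such that $\Gamma(x)$ is not contained in a half-line with origin $x$. On such a half-line, the points of $\Gamma(x)$ are parametrized by their distance $u(x)-u(y)$ to $x$. Therefore:
\begin{enumerate}
\item[(P3)] If $x\notin B$, then $u$ is injective on $\Gamma(x)$. If moreover $y,y'\in\Gamma(x)$ and $u(y)\ge u(y')$, then $(y,y')\in\Gamma$.
\end{enumerate}

The next lemma is the counterpart for potentials of Zaj\'{\i}\v{c}ek's theorem on metric projections \cite{Zaj}.

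\begin{lemma}\label{Branch}
The set $B$ is covered by countably many Lipschitz hypersurfaces.
\end{lemma}

\begin{proof}
Take $a,a'$ in a countable dense subset of $X$ and rational numbers $r,\delta>0$ such that
$$\|a+a'\|+3\delta<2,\qquad\|a-a'\|>2\delta.$$
Consider the points $x$ for which there are unit vectors $v_x,v'_x$ with $\|v_x-a\|<\delta$, $\|v'_x-a'\|<\delta$ and $x+rv_x,\ x+rv_x'\in\Gamma(x)$. Since the norm is strictly convex, these countably many sets cover $B$. Cut each of them into countably many pieces of diameter at most $r\delta/2$, and let $A$ be one piece.

Suppose that $x,z\in A$ and $z-x=te$, with $t>0$ and $\|e-(a-a')\|<\delta$. Then $\|e\|>\delta$, so $2t\le r$, and (P2) gives
\begin{align*}
u(z)&\le u(x+2tv_x)+t\|e-2v_x\|\le u(x)-2t+t(\|a+a'\|+3\delta)<u(x),\\
u(x)&\le u(z+2tv'_z)+t\|e+2v'_z\|\le u(z)-2t+t(\|a+a'\|+3\delta)<u(z).
\end{align*}
This is absurd. Let $Z$ be a closed hyperplane not containing $a-a'$. We have shown that if $\zeta+s(a-a')\in A-A$ with $\zeta\in Z$, then $|s|\le\|\zeta\|/\delta$. So $A$ is the graph of a Lipschitz function on a subset of $Z$, and this function has a Lipschitz extension to $Z$.
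\end{proof}

For part (a) we use the secondary problem of \cite{N1}, which is of the type studied in \cite{AP,CDP}. Put $\alpha(r):=\sqrt{1+r^2}$. Let $\O_2(\rho_0,\rho_1)$ be the set of minimizers of $\int\alpha(\|x-y\|)\,d\Pi$ over $\O_1(\rho_0,\rho_1)$. It is nonempty and convex.

\begin{lemma}\label{Second}
Every $\Pi\in\O_2(\rho_0,\rho_1)$ is concentrated on a Borel set $\Gamma_0\subset\Gamma$ with the following property. If $(x,y),(x',y')\in\Gamma_0$ and $(x,y'),(x',y)\in\Gamma$, then
$$\alpha(\|x-y\|)+\alpha(\|x'-y'\|)\le\alpha(\|x-y'\|)+\alpha(\|x'-y\|).$$
\end{lemma}

\begin{proof}
By (P1), $\Pi$ is optimal, with finite value, for the lower semicontinuous cost equal to $\alpha(\|x-y\|)$ on $\Gamma$ and to $+\infty$ elsewhere. Such a coupling is concentrated on a Borel set which is cyclically monotone for this cost \cite[Theorem 6.1.4]{AGS}.
\end{proof}

Finally we recall the usual uniqueness argument. If all elements of a convex set of couplings are induced by maps, the set has at most one element, because the average of the couplings induced by two essentially different maps is not induced by a map.

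\section{Structure of the optimal couplings}

The idea for Theorem \ref{Split} is to transport one part of the target onto another part of the target. Both parts are absolutely continuous with respect to $\gamma$, whatever the source is.

\begin{proof}[Proof of Theorem \ref{Split}]
By Lemma \ref{Branch}, there is a Borel set $X_0\subset X\setminus B$ of full $\rho_0$-measure such that $\Pi_x(\Gamma(x))=1$ for $x\in X_0$. Consider the measure
$$\sigma:=\int\delta_x\otimes\Pi_x\otimes\Pi_x\,d\rho_0(x)$$
on $X^3$. Its second and third marginals are equal to $\rho_1$. We claim that
\begin{equation}\label{Claim}
y'-y\in H\qquad\text{for }\sigma\text{-a.e. }(x,y,y').
\end{equation}

Suppose not. By (P3), the symmetry in $y$ and $y'$, and inner regularity, there is a compact set $K\subset X^3$ with $\sigma(K)>0$ on which
$$x\in X_0,\qquad y,y'\in\Gamma(x),\qquad u(y)>u(y'),\qquad y'-y\notin H,$$
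and on which the density $d\rho_1/d\gamma$ is bounded at $y$ and at $y'$. Let $\mu,\nu$ be the second and third marginals of $\sigma|_K/\sigma(K)$. They have bounded densities with respect to $\gamma$, and
\begin{equation}\label{Gap}
\int u\,d\mu>\int u\,d\nu.
\end{equation}
By (P3) they have a coupling concentrated on $\Gamma$. By (P1), the coupling $\Pi'\in\O_1(\mu,\nu)$ given by Proposition \ref{Good} is therefore concentrated on $\Gamma$ too.

Thus for $\Pi'$-a.e.\ $(y,z)$ we have $z\in\Gamma(y)$ and $z-y\in H$, and there are $x,y'$ with $(x,y,y')\in K$. By (P2), $z\in\Gamma(x)$. Since $x\notin B$, the points $y,y',z$ lie on one line, so $z-y$ is a multiple of $y'-y$. But $z-y\in H$ and $y'-y\notin H$, so $z=y$. Hence $\mu=\nu$, which contradicts (\ref{Gap}). This proves (\ref{Claim}).

Consequently, for $\rho_0$-a.e.\ $x\in X_0$ such that $\Pi_x$ is not a Dirac mass, the half-line containing $\Gamma(x)$ has two distinct points whose difference lies in $H$. This half-line is then contained in $x+H$, and $\Pi_x(x+H)=1$.

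If $V$ is as in the statement, then $x\notin V$ and $y\in V$ for $\Pi$-a.e.\ $(x,y)$, so that $y-x\notin H$. Every optimal coupling is therefore induced by a map, and uniqueness follows.
\end{proof}

We now treat a common reference measure. The last step of the proof is Cavalletti's argument on the evolution of a compact set \cite{Cav}, which takes the place of the differentiation theorem.

\begin{proposition}\label{Common}
Let $\gamma$ be a nondegenerate Gaussian measure and let $\rho_0,\rho_1\ll\gamma$ have finite first moments. Then $\O_2(\rho_0,\rho_1)$ has a single element, and it is induced by a map.
\end{proposition}

\begin{proof}
Let $\Pi\in\O_2(\rho_0,\rho_1)$ and let $\Gamma_0$ be given by Lemma \ref{Second}. Choose a Borel set $X_0\subset X\setminus B$ of full $\rho_0$-measure such that $\Pi_x$ is concentrated on $\Gamma_0(x):=\{y:(x,y)\in\Gamma_0\}$ for $x\in X_0$. For $b\in\mathbb{Q}$ put
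$$A_b:=\{x\in X_0:\ \Pi_x(u>b)>0,\ \Pi_x(u<b)>0\}.$$
By (P3), every $x\in X_0$ for which $\Pi_x$ is not a Dirac mass belongs to some $A_b$. So it suffices to prove that $\rho_0(A_b)=0$.

We first show that
\begin{equation}\label{Once}
x,x'\in A_b,\quad x'\in\Gamma(x)\quad\Longrightarrow\quad x=x'.
\end{equation}
Otherwise, pick $y\in\Gamma_0(x)$ with $u(y)<b$ and $y'\in\Gamma_0(x')$ with $u(y')>b$. The points $x',y',y$ belong to $\Gamma(x)$, and $u(x)>u(x')\ge u(y')>u(y)$. So $x,x',y',y$ lie in this order on a line, at successive distances $s>0$, $r\ge0$ and $s'>0$. Also $(x,y'),(x',y)\in\Gamma$. Lemma \ref{Second} gives
$$\alpha(s+r+s')+\alpha(r)\le\alpha(s+r)+\alpha(r+s'),$$
which contradicts the strict convexity of $\alpha$.

Now suppose that $\rho_0(A_b)>0$. There are compact sets $K\subset A_b$ and $K'\subset\{u<b\}$ with $\Pi(K\times K')>0$, such that $d\rho_0/d\gamma$ is bounded on $K$ and $d\rho_1/d\gamma$ is bounded on $K'$. The marginals $\mu,\nu$ of the normalized restriction of $\Pi$ to $K\times K'$ are bounded by $M\gamma$ for some $M$. Let $\Pi'$ be given by Proposition \ref{Good}. By (P1) it is concentrated on $\Gamma\cap(K\times K')$.

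For $(x,y)$ in this set we have $u(x)>b>u(y)$. Hence, for $0<t<1$, the point $I_t(x,y)$ belongs to $\Gamma(x)\setminus\{x\}$, and by (\ref{Once}) it is not in $K$. If $D$ is the diameter of $K\cup K'$, then (\ref{Dens}) gives
$$1\le M\,\gamma\big(\{z:0<\operatorname{dist}(z,K)\le tD\}\big).$$
The right-hand side tends to $0$ with $t$, a contradiction. So every element of $\O_2(\rho_0,\rho_1)$ is induced by a map, and uniqueness follows by convexity.
\end{proof}

\section{Couplings along the Cameron--Martin space}

We use the following half of the Feldman--H\'ajek theorem \cite[Section 6.4]{Bog}. Let $\gamma,\gamma'$ be Gaussian measures whose means differ by an element of $H=H(\gamma)$. Suppose that $\Var_{\gamma'}f=\langle SRf,Rf\rangle_H$ for all $f\in X^*$, where $S$ is a positive invertible operator on $H$ and $S-\Id$ is Hilbert--Schmidt. Then $\gamma'\sim\gamma$.

The other half is classically proved by testing with linear and quadratic functionals. We observe that these tests are insensitive to a shift in $H$, even to one which depends on the point.

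\begin{proposition}\label{FH}
Let $\gamma_0,\gamma_1$ be Gaussian measures on $X$ with means $m_0,m_1$, and let $H$ and $R$ be associated with $\gamma_1$. Suppose that there is a nonzero finite measure $\lambda$, concentrated on $\{(x,y):y-x\in H\}$, whose marginals are absolutely continuous with respect to $\gamma_0$ and $\gamma_1$ respectively. Then $m_0-m_1\in H$, and
$$\Var_{\gamma_0}f=\langle SRf,Rf\rangle_H\qquad(f\in X^*)$$
for a nonnegative symmetric operator $S$ on $H$ such that $S-\Id$ is Hilbert--Schmidt. Moreover $F:=\ker S$ is finite dimensional and $\gamma_1\sim\gamma_0*\gamma_F$.
\end{proposition}

\begin{proof}
Translating both measures, we may assume that $m_1=0$. Write $h=y-x$. We claim that there is a constant $c$ such that
\begin{equation}\label{Linear}
f(m_0)^2+\Var_{\gamma_0}f\le c\,|Rf|_H^2\qquad(f\in X^*).
\end{equation}
Otherwise there are $g_n\in X^*$ with $|Rg_n|_H\to0$ and $g_n(m_0)^2+\Var_{\gamma_0}g_n\to\infty$. The first property gives $g_n(y)\to0$ and $g_n(h)\to0$ in $\lambda$-measure, hence $g_n(x)\to0$ in $\lambda$-measure. The second gives $\gamma_0(|g_n|\le1)\to0$, hence $\lambda(|g_n(x)|\le1)\to0$. This is impossible since $\lambda\ne0$.

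By (\ref{Linear}), $m_0\in H$ and the covariance of $\gamma_0$ is represented by a bounded nonnegative symmetric operator $S$ on $H$. Replacing $x$ by $x-m_0$, we may assume that $\gamma_0$ is centered as well.

Let $\xi_n:=(f_1,\dots,f_n)$. This vector is standard normal under $\gamma_1$, and it has covariance matrix $S_n=(\langle Se_i,e_j\rangle_H)_{i,j\le n}$ under $\gamma_0$. Suppose that $S-\Id$ is not Hilbert--Schmidt, so that $d_n:=\|S_n-\Id\|_{HS}\to\infty$. For large $n$ put
$$A_n:=d_n^{-2}(S_n-\Id),\qquad p_n(x):=A_n\xi_n(x)\cdot\xi_n(x)-\tr A_n .$$
Then $\|A_n\|_{HS}=1/d_n$. Under $\gamma_1$, $p_n$ has mean $0$ and variance $2/d_n^2$. Under $\gamma_0$, it has mean $\tr(A_n(S_n-\Id))=1$ and variance at most $2\|S\|^2/d_n^2$. Hence $p_n(x)-p_n(y)\to1$ in $\lambda$-measure. On the other hand $|\xi_n(h)|\le|h|_H$, so
$$|p_n(x)-p_n(y)|\le2|A_n\xi_n(y)|\,|h|_H+|h|_H^2/d_n .$$
Since $\int|A_n\xi_n|^2\,d\gamma_1=1/d_n^2$, the right-hand side tends to $0$ in $\lambda$-measure. This contradiction shows that $S-\Id$ is Hilbert--Schmidt.

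It follows that $F$ is finite dimensional. If $P_F$ is the orthogonal projection onto $F$, then $S+P_F$ is injective and is a Hilbert--Schmidt perturbation of $\Id$, so it is invertible. It represents the covariance of $\gamma_0*\gamma_F$, and the Feldman--H\'ajek theorem applies.
\end{proof}

To exclude $\dim F\ge2$, we need an elementary estimate which is uniform over all families of concentric homothetic ellipses.

\begin{lemma}\label{Ellipse}
There is a function $\psi$, with $\psi(\delta)\to0$ as $\delta\to0$, such that the following holds. Let $q$ be a quadratic polynomial on $\R^2$ with positive definite Hessian. If a Borel set $A\subset\R^2$ meets each level set of $q$ in a set of diameter at most $\delta$, then the standard Gaussian measure of $A$ is at most $\psi(\delta)$.
\end{lemma}

\begin{proof}
Fix $r>0$ and $0<\eta<1/2$. Let $D$ be the closed disc of radius $r$ centered at $0$. Let $\Lambda>0$ be the maximum of $|\nabla q|$ on $D$, attained at a point $a_0$. The affine function $\ell:=\nabla q\cdot\nabla q(a_0)/\Lambda$ satisfies $\ell(a_0)=\Lambda$ and $|\ell|\le|\nabla q|$.

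Put $D':=D\cap\{|\nabla q|\le\eta\Lambda\}$. If $D'$ is not empty, then $\ell$ varies by at least $\Lambda/2$ on $D$, so $|\nabla\ell|\ge\Lambda/(4r)$. Hence $D'$ lies in a strip of width $8\eta r$, and its area is at most $16\eta r^2$.

The part of an ellipse inside a disc of radius $\delta$ has length at most $2\pi\delta$, by monotonicity of the perimeter of convex sets. The oscillation of $q$ on $D$ is at most $2r\Lambda$. The coarea formula therefore gives
$$\eta\Lambda\cdot\operatorname{area}\big((A\cap D)\setminus D'\big)\le2\pi\delta\cdot2r\Lambda .$$
We may thus take $\psi(\delta):=\inf_{r,\eta}\{e^{-r^2/2}+16\eta r^2+4\pi\delta r/\eta\}$.
\end{proof}

\begin{proposition}\label{Codim2}
Let $X$ be a separable Hilbert space and let $\gamma$ be a Gaussian measure on $X$ with Cameron--Martin space $H$. Let $Y$ be a Borel linear subspace of $X$ such that $H':=Y\cap H$ is closed and of codimension two in $H$, and dense in $X$. Let $\rho_0,\rho_1$ have finite first moments, with $\rho_0(Y)=1$ and $\rho_1\ll\gamma$. Then every $\Pi\in\O_1(\rho_0,\rho_1)$ satisfies $y-x\notin H$ for $\Pi$-a.e.\ $(x,y)$.
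\end{proposition}

\begin{proof}
We argue by contradiction, and write $h=y-x$ throughout. Since $H$ is dense, $\gamma$ is nondegenerate. We take the $e_i$ proportional to an orthonormal basis of $X$ made of eigenvectors of the covariance operator. Then
$$s_j(h):=\sum_{i\le j}f_i(h)^2\ \uparrow\ |h|_H^2\qquad\text{for every }h\in X.$$

\vskip 1mm
\noindent\emph{Step 1: localization and perturbation of the norm.}
Put $L:=Y+H$. For every complement $N$ of $H'$ in $H$ we have $L=Y\oplus N$. By the Lusin--Souslin theorem, $L$ and the two projections of this decomposition are Borel. Also $\gamma(Y)=0$, because $Y$ meets each line parallel to a vector of $H\setminus H'$ at most once.

So the restriction of $\Pi$ to $\{h\in H\}$, which we assume to be nonzero, is concentrated on $Y\times(L\setminus Y)$. Restricting further, normalizing and using (P1), we obtain compact sets $K_0\subset Y$ and $K_1\subset L\setminus Y$, and probability measures $\mu$ on $K_0$ and $\nu$ on $K_1$, with the following properties. First, $\nu\le M\gamma$ for some $M$. Second, $|h|_H$ is essentially bounded for some element of $\O_1(\mu,\nu)$. The compact sets are disjoint, so $0<r_0\le\|h\|\le r_1$ on $K_0\times K_1$ for some $r_0,r_1$. Consequently
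$$J:=\inf_{\Sigma\in\O_1(\mu,\nu)}\int\frac{|h|_H^2}{2\|h\|}\,d\Sigma<\infty .$$

For $\ee>0$ put
$$|h|_\ee:=\big(\|h\|^2+\ee|h|_H^2\big)^{1/2}.$$
This function is lower semicontinuous on $X$, and it is an equivalent Hilbert norm on $H$. So the problem
\begin{equation}\label{Peps}
\min_{\Sigma\in C(\mu,\nu)}\int|h|_\ee\,d\Sigma\tag{$P_\ee$}
\end{equation}
has a solution, with finite value. Let $N_\ee$ be the two-dimensional orthogonal complement of $H'$ in $(H,|.|_\ee)$. Let $E_\ee$ be the orthogonal projection onto $N_\ee$ \emph{for the norm $|.|_H$}.

\vskip 1mm
\noindent\emph{Step 2: for each $\ee>0$ there is a solution $\Pi_\ee$ of \eqref{Peps} such that}
\begin{equation}\label{Spread}
\Pi_\ee\big(|E_\ee h|_H\le\delta\big)\le M\psi(2\delta)\qquad\text{for all }\delta>0.
\end{equation}
Decompose each $y\in L$ as $y=y^T+y^N$, with $y^T\in Y$ and $y^N\in N_\ee$, and put $\omega(y):=(y^T,|y^N|_\ee)$. For $x\in Y$ we have
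$$|y-x|_\ee^2=|y^T-x|_\ee^2+|y^N|_\ee^2 .$$
Indeed, either $y^T-x\in H'$ and this is the Pythagorean identity, or both sides are infinite. Thus the cost depends only on $x$ and $\omega(y)$.

Take any solution of \eqref{Peps}. The conditional law of $x$ given $\omega(y)=\omega$ can be represented as the image of Lebesgue measure on $[0,1]$ under $s\mapsto\Phi(\omega,s)$, where $\Phi$ is a Borel map with values in $K_0$. Let $\Pi_\ee$ be the law of $(\Phi(\omega(y),s),y)$ under $\nu(dy)\otimes ds$. This does not change the law of $(x,\omega(y))$ or the law of $y$. So $\Pi_\ee$ is again a solution of \eqref{Peps}. The left-hand side of (\ref{Spread}) equals $\int_0^1\nu(A_s)\,ds$, where
$$A_s:=\big\{y\in L:\ y-\Phi(\omega(y),s)\in H,\ \ |E_\ee(y-\Phi(\omega(y),s))|_H\le\delta\big\}.$$

If $y,y'\in A_s$ and $\omega(y)=\omega(y')$, then $y-y'\in N_\ee$, and so $|y-y'|_H=|E_\ee(y-y')|_H\le2\delta$. Now fix $z\in L$. For $a\in N_\ee$ we have $\omega(z+a)=(z^T,|z^N+a|_\ee)$. Hence the set $(A_s-z)\cap N_\ee$ meets each level set of $q(a):=|z^N+a|_\ee^2$ in a set of $|.|_H$-diameter at most $2\delta$. Lemma \ref{Ellipse} gives $\gamma_{N_\ee}(A_s-z)\le\psi(2\delta)$. For $z\notin L$ the set $(A_s-z)\cap N_\ee$ is empty. By (\ref{Factor}), $\gamma(A_s)\le\psi(2\delta)$, and (\ref{Spread}) follows since $\nu\le M\gamma$.

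\vskip 1mm
\noindent\emph{Step 3: the displacements are asymptotically tight in $H$.}
Choose $\ee_n\to0$ such that $\Pi_n:=\Pi_{\ee_n}$ converges weakly to a coupling $\Pi_\infty$. We show that for every $\delta>0$,
\begin{equation}\label{Tight}
\lim_{j\to\infty}\ \limsup_{n\to\infty}\ \Pi_n\big(|h-P_jh|_H>\delta\big)=0.
\end{equation}
Put $G_\ee(r,s):=(\sqrt{r^2+\ee s}-r)/\ee$. This function increases with $s$ and is bounded by $s/(2r)$. As $\ee\to0$ it converges to $s/(2r)$, uniformly for $r\in[r_0,r_1]$ and $s$ in a bounded set. Let $W$ be the minimal value of $\int\|h\|\,d\Sigma$ on $C(\mu,\nu)$. Comparing $\Pi_n$ with the elements of $\O_1(\mu,\nu)$ in $(P_{\ee_n})$, we get
$$\int\|h\|\,d\Pi_n+\ee_n\int G_{\ee_n}(\|h\|,|h|_H^2)\,d\Pi_n\le W+\ee_nJ .$$
Both integrands are nonnegative, and the first integral is at least $W$. Hence $\Pi_\infty\in\O_1(\mu,\nu)$, and the second integral is at most $J$.

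For $h\in H$ we have $|h|_H^2\ge s_j(h)+\delta^2\mathbf{1}_{\{|h-P_jh|_H>\delta\}}$. The function $s_j$ is continuous and bounded on $K_1-K_0$. Letting $n\to\infty$ with $j$ fixed, we obtain
$$J\ge\int\frac{s_j(h)}{2\|h\|}\,d\Pi_\infty+\frac{\delta^2}{2r_1}\limsup_{n\to\infty}\Pi_n\big(|h-P_jh|_H>\delta\big).$$
As $j\to\infty$, the integral increases to $\int|h|_H^2/(2\|h\|)\,d\Pi_\infty$. This is at least $J$ because $\Pi_\infty\in\O_1(\mu,\nu)$. So (\ref{Tight}) holds.

\vskip 1mm
\noindent\emph{Step 4: conclusion.}
Let $a_n\in N_{\ee_n}$ with $|a_n|_H=1$. For every $b\in H'$,
$$\langle a_n,b\rangle_X=-\ee_n\langle a_n,b\rangle_H\longrightarrow0 .$$
The sequence $(a_n)$ is bounded in $X$ and $H'$ is dense in $X$. So $a_n\to0$ weakly in $X$, and $|P_ja_n|_H\to0$ for each $j$. In terms of operator norms on $H$, this means that $\|E_{\ee_n}P_j\|=\|P_jE_{\ee_n}\|\to0$. Since
$$|E_{\ee_n}h|_H\le\|E_{\ee_n}P_j\|\,s_j(h)^{1/2}+|h-P_jh|_H ,$$
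it follows from (\ref{Tight}) that $\Pi_n(|E_{\ee_n}h|_H\le\delta)\to1$ for every $\delta>0$. This contradicts (\ref{Spread}) as soon as $M\psi(2\delta)<1$.
\end{proof}

\section{Proof of the main theorem, with comments}

\begin{proof}[Proof of Theorem \ref{Main}]
After translating both measures, we may assume that $\gamma_0$ is centered. We shall use the following remark twice. Let $w\ne0$, and let $\ell\in X^*$ satisfy $\|\ell\|=1$ and $\ell(w)=\|w\|$. Then $\ell(h)\le\|h\|$, with equality exactly when $h\in\R_+w$. Since $\int\ell(y-x)\,d\Pi$ depends only on the marginals, a coupling concentrated on $\{y-x\in\R_+w\}$ is optimal. In that case, all optimal couplings with the same marginals are concentrated on this set.

\vskip 1mm
\noindent\emph{Case (a).}
Existence follows from Proposition \ref{Common}. For non-uniqueness, take $w\in H(\gamma_0)\setminus\{0\}$ and let $\gamma^j$ be the translate of $\gamma_0$ by $jw$. The pair $\rho_0=(\gamma^0+\gamma^1)/2$, $\rho_1=(\gamma^1+\gamma^2)/2$ is admissible. One coupling translates all the mass by $w$. Another leaves $\gamma^1/2$ at rest and translates $\gamma^0/2$ by $2w$. Both are optimal by the remark, and so are their convex combinations.

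\vskip 1mm
\noindent\emph{Case (b).}
Since $w\notin H(\gamma_0)$, there are $g_n\in X^*$ with $g_n(w)=1$ and $\Var_{\gamma_0}g_n\le4^{-n}$. Let $g:=\lim g_n$ wherever the limit exists. For $\gamma_0$-a.e.\ $x$ we have $g(x+tw)=t$ for all $t\in\R$. In particular $\gamma_0$ and $\gamma_0*N(0,w\otimes w)$ are mutually singular, so (a) and (b) exclude each other.

Let $\rho_0=\gamma_0$, and let $\rho_1$ be the law of $x+tw$ under $\gamma_0(dx)\otimes dt$ on $X\times[0,1]$. This pair is admissible. By the remark, a solution of (\ref{Monge}) must be of the form $T(x)=x+\tau(x)w$, with $\tau$ Borel. Consider the map $y\mapsto(y-g(y)w,g(y))$. It sends $\rho_1$ to $\gamma_0\otimes dt$, whereas it sends $T_\#\gamma_0$ to a measure carried by the graph of $\tau$. So $T_\#\rho_0\ne\rho_1$, and there is no solution.

\vskip 1mm
\noindent\emph{Case (c).}
Let $(\rho_0,\rho_1)$ be admissible, and suppose that some $\Pi\in\O_1(\rho_0,\rho_1)$ is not induced by a map. Put $H=H(\gamma_1)$. By Theorem \ref{Split}, the restriction $\lambda$ of $\Pi$ to $\{y-x\in H\}$ is nonzero. Proposition \ref{FH} provides an operator $S$ and the space $F=\ker S$, with $\gamma_1\sim\gamma_0*\gamma_F$.

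For each unit vector $w\in F$, choose $g_n^w\in X^*$ with $|Rg_n^w-w|_H\le2^{-n}$. Since $Sw=0$,
\begin{equation}\label{Approx}
\Var_{\gamma_0}g_n^w\le\|S\|\,4^{-n},\qquad g_n^w(h)\to\langle w,h\rangle_H\quad(h\in H).
\end{equation}
Taking $h=w$, we see that $w\notin H(\gamma_0)$. So $\dim F=0$ gives (a) and $\dim F=1$ gives (b), and both are excluded.

Hence $F$ contains two orthonormal vectors $w_1,w_2$. Put
$$Y:=\{z\in X:\ g_n^{w_1}(z)\to0,\ g_n^{w_2}(z)\to0\}.$$
This is a Borel linear subspace. By (\ref{Approx}), $\gamma_0(Y)=1$, and $Y\cap H$ is the orthogonal complement of $\{w_1,w_2\}$ in $H$. If $f\in X^*$ vanishes on $Y\cap H$, then $Rf\in F$, so $\Var_{\gamma_0}f=0$. As $\gamma_0$ is nondegenerate, $f=0$. Thus $Y\cap H$ is dense in $X$. Proposition \ref{Codim2} now gives $\lambda=0$, a contradiction.

Every optimal coupling is therefore induced by a map, and uniqueness follows from the convexity of $\O_1(\rho_0,\rho_1)$.
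\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}]
In case (a) we have $H(\gamma_1)=H(\gamma_0)$. In case (b), $H(\gamma_1)=H(\gamma_0)\oplus\R w$. So $(\gamma_0,\gamma_1)$ and $(\gamma_1,\gamma_0)$ cannot both be in case (b), which proves (i).

For (ii), Brownian motion has the law of $t\mapsto b_t+t\xi$, where $b$ is a Brownian bridge and $\xi$ is an independent standard normal vector of $\R^d$. The space $H(\gamma_0)=\{h\in H(\gamma_1):h(1)=0\}$ is dense in $X$ and has codimension $d$ in $H(\gamma_1)$. We are thus in case (b) if $d=1$, and in case (c) if $d\ge2$.
\end{proof}

We close with some comments.

\vskip 2mm
To recover the existence theorem of \cite{N1}, apply (a) on the support of the Gaussian measure. Finite relative entropy implies a finite first moment, by Fernique's theorem. Proposition \ref{Common} also shows that $\O_2(\rho_0,\rho_1)$ has only one element, a point left open in \cite{N1}.

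\vskip 2mm
Every Gaussian measure $\gamma_0$ on an infinite dimensional space admits a vector $w\notin H(\gamma_0)$. So by (b), the hypothesis on the target in \cite{N1} cannot simply be removed, however fast the eigenvalues decay. Theorem \ref{Main} says exactly which Gaussian measures can serve as a reference for the target.

\vskip 2mm
The scalar product of $X$ was used only in Proposition \ref{Codim2}. Hence Theorem \ref{Main} holds in every separable Banach space with strictly convex norm, with one possible exception. This is the case where $\gamma_1\sim\gamma_0*\gamma'$, with $\gamma'$ a nondegenerate Gaussian measure on a subspace $F$ such that $2\le\dim F<\infty$ and $F\cap H(\gamma_0)=\{0\}$. The rotational symmetry of Step 2 is not available for a general norm, and we do not know whether the conclusion of (c) remains true in that case.

\begin{thebibliography}{99}

\bibitem{AGSS} L. Ambrosio, L. Gennaioli, G. Savar\'e and A. Shaposhnikov, \emph{Closability of Dirichlet forms and Rademacher's theorem for log-concave measures in Banach spaces}, arXiv:2612.16454.

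\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem{AP} L. Ambrosio and A. Pratelli, \emph{Existence and stability results in the $L^1$ theory of optimal transportation}, Lecture Notes in Math. 1813, Springer, 2003, 123--160.

\bibitem{BC} S. Bianchini and F. Cavalletti, \emph{The Monge problem for distance cost in geodesic spaces}, Comm. Math. Phys. 318 (2013), 615--673.

\bibitem{Bog} V. I. Bogachev, \emph{Gaussian Measures}, American Mathematical Society, 1998.

\bibitem{Cav} F. Cavalletti, \emph{The Monge problem in Wiener space}, Calc. Var. Partial Differential Equations 45 (2012), 101--124.

\bibitem{CDP} T. Champion and L. De Pascale, \emph{The Monge problem in $\R^d$}, Duke Math. J. 157 (2011), 551--572.

\bibitem{Fed} H. Federer, \emph{Geometric Measure Theory}, Springer, 1969.

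\bibitem{McC} R. J. McCann, \emph{A convexity principle for interacting gases}, Adv. Math. 128 (1997), 153--179.

\bibitem{N1} V. Nolot, \emph{Monge Problem on infinite dimensional Hilbert space endowed with suitable Gaussian measure}, arXiv:1403.4755.

\bibitem{N2} V. Nolot, \emph{Optimal transport on the classical Wiener space with different norms}, arXiv:1111.1938.

\bibitem{Pra} A. Pratelli, \emph{On the equality between Monge's infimum and Kantorovich's minimum in optimal mass transportation}, Ann. Inst. H. Poincar\'e Probab. Statist. 43 (2007), 1--13.

\bibitem{Tiser} J. Ti\v{s}er, \emph{Differentiation theorem for Gaussian measures on Hilbert space}, Trans. Amer. Math. Soc. 308 (1988), 655--666.

\bibitem{Vil} C. Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\bibitem{YZ} H. Yun and Y. Zemel, \emph{Gaussian optimal transport beyond Brenier's theorem}, arXiv:2512.21464.

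\bibitem{Zaj} L. Zaj\'{\i}\v{c}ek, \emph{On the points of multivaluedness of metric projections in separable Banach spaces}, Comment. Math. Univ. Carolin. 19 (1978), 513--523.

\end{thebibliography}

\end{document}
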